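# AN EDGEWORTH EXPANSION FOR MAXIMIZERS OF DISCONTINUOUS U-PROCESSES WITH APPLICATIONS TO RANK ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Running Head: Edgeworth Expansion for U-process Maximizers.

**Abstract**

A second-order expansion is obtained for a $\sqrt n$-consistent estimator, of fixed dimension, that maximizes a U-process of order $k\ge2$ with indicator-like kernels and a smooth first projection. For smooth test functions, the first correction to the normal approximation is of order $n^{-1/3}$ and amounts to an increase in the covariance matrix. The proof rests on an integration by parts inequality that needs neither continuity nor concavity of the criterion.

For the rank estimators of Han and Cavanagh, under smoothness, moment and identification conditions, the expansion holds for the distribution function of every linear combination. It holds in total variation if the maximizer is chosen equivariantly. The Berry–Esseen rate is therefore exactly $n^{-1/3}$. The bootstrap is less accurate, with error of order $n^{-1/6}$ even for smooth test functions.

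*MSC subject classifications.* Primary 62E20; secondary 62G20, 62G09, 60F05.

*Key words and phrases.* Edgeworth expansion, Berry–Esseen bound, degenerate U-processes, optimization estimator, rank correlation, cube root asymptotics, bootstrap.

## 1. Introduction

Suppose $Z_1,\dots,Z_n$ is a random sample from a distribution $P$ on a set $\mathcal S$. For a function $f$ on $\mathcal S^k$, let $U_n^kf$ be the average of $f(Z_{i_1},\dots,Z_{i_k})$ over all $k$-tuples of distinct indices. We study estimators $\theta_n$ that maximize a U-process

$$\Gamma_n(\theta)=U_n^kf(\cdot,\theta)$$

over a subset of $\mathbb R^d$. The dimension $d$ is fixed, and the true parameter is placed at the origin.

The leading examples are the rank estimators of Han (1987) and of Cavanagh (see Cavanagh and Sherman (1998)), whose criteria are step functions of $\theta$. Sherman (1993, 1994) used maximal inequalities for degenerate U-processes to show that $\sqrt n\theta_n$ has a limiting $N(0,\Sigma)$ distribution. Inference is based either on this limit or on the bootstrap.

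In this paper we determine the accuracy of both approximations. Suppose the observations have a smooth density and satisfy the moment and identification conditions R1 and R2 of Section 7. For a rank estimator chosen equivariantly among the maximizers, we prove that

$$\sup_{A}\left|\mathbb P\{\sqrt n\theta_n\in A\}-N(0,\Sigma+n^{-1/3}\Xi)(A)\right|=o(n^{-1/3}), \tag{1}$$

where $A$ ranges over the Borel sets. The matrix $\Xi$ is positive definite. It is the covariance matrix of the maximizer of a Gaussian field with parabolic drift, of the kind studied by Kim and Pollard (1990). For halfspaces $A$, (1) holds for every choice of maximizer.

Thus the error of the normal approximation is of exact order $n^{-1/3}$. Under the same conditions, the bootstrap distribution is displaced by a random amount of order $n^{-1/6}$, and so is the worse of the two approximations.

The closest earlier work is that of Subbotin (2007), who proved that the bootstrap is consistent for rank estimators and bounded the errors of both approximations by a quantity of order close to $n^{-1/6}$. Fan, Han, Li and Zhou (2020) obtained linear representations and normal approximations in increasing dimension, and Shao and Zhang (2022) gave Berry–Esseen bounds for general M-estimators. These authors write the estimator as a linear term plus a remainder, and bound the size of the remainder. For rank estimators the remainder really is of order $n^{-1/6}$, so that approach cannot reach (1). Portnoy (2012) passed the corresponding barrier for regression quantiles by using an explicit formula for their density. No such formula is available here.

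Our starting point is that the remainder in the estimator behaves like a derivative of a much smaller quantity, the remainder in the maximum value of the criterion. The derivative is taken by replacing one observation, and it can be integrated by parts. This step applies to any optimization estimator.

For U-processes of any order $k\ge 2$ satisfying conditions A1 through A4 below, the method gives the expansion (1) for smooth test functions. The passage to sets, and the bootstrap result, are proved only for rank estimators. Studentized statistics are not treated.

The integration by parts inequality is proved in the next section. Section 3 states the assumptions and derives local bounds from Sherman's maximal inequality. Section 4 finds the limit of the remainder and shows that it is independent of the linear term. The main expansion is established in Section 5. Section 6 shows that the correction is never zero, and that it disappears if the criterion is averaged instead of maximized. Rank estimators are treated in Section 7.

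## 2. Replacement Inequality

We write $\mathbb P$ for both probability and expectation, $\|\cdot\|_q$ for the $\mathcal L^q(\mathbb P)$ norm, and identify sets with their indicator functions. For a function $\phi$ with $r$ continuous derivatives, put

$$\|\phi\|_{r,p}=\max_{|\alpha|\le r}\ \sup_x\ |\partial^\alpha\phi(x)|/(1+|x|)^p .$$

Let $M(u)=M(u;Z_1,\dots,Z_n)$ be any criterion indexed by a nonrandom subset of $\mathbb R^d$, and let $u_n$ maximize it. Let $\psi$, $\xi$ and $s$ be functions on $\mathcal S$ with mean zero. Here $\psi$ takes values in $\mathbb R^d$, $\xi$ takes values in any Euclidean space, and $s$ is real. Define

$$W=n^{-1/2}\sum_i\psi(Z_i),\qquad T=n^{-1/2}\sum_i\xi(Z_i),\qquad S=n^{-1/2}\sum_is(Z_i).$$

We have in mind that $M(u)$ is close to $u\cdot W-|u|^2/2$. The two remainders are

$$R=u_n-W,\qquad L=M(u_n)-|W|^2/2 .$$

For a statistic $Y$, let $Y^{i,z}$ be its value when $Z_i$ is replaced by $z$, and put

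$$\mathcal A_sY=n^{-1/2}\sum_i\int (Y^{i,z}-Y)(1+s(z))\,P(dz).$$

Finally, apply $\mathcal A_s$ to $M(u)$ with $u$ fixed, and then set $u=u_n$, to define

$$e(s)=(\mathcal A_sM)(u_n)-u_n\cdot P(s\psi).$$

REPLACEMENT INEQUALITY. *Suppose $|s|\le1$ and $\|\chi\|_{2,p}\le1$. Then*

$$\Big|\mathbb P\big[\chi(T)\,R\cdot P(s\psi)\big]-\mathbb P\big[L\,\big(S\chi(T)-\nabla\chi(T)\cdot P(s\xi)\big)\big]\Big|\le C\Big(\|e(s)\|_2+\|e(-s)\|_2+\frac{1+\|L\|_2}{\sqrt n}\Big),$$

*provided the right side is finite. The constant $C$ depends only on $p$, the dimensions, and a bound for the moments of order $2p+4$ of $\psi$ and $\xi$.*

PROOF. After a replacement, the maximum of the criterion is at least its value at the old maximizer. Since $1+s\ge0$, it follows that $\mathcal A_s[\max M]\ge(\mathcal A_sM)(u_n)$. Expanding the square shows that $\mathcal A_s|W|^2/2=W\cdot P(s\psi)+r_1$, with $\|r_1\|_2\le C/\sqrt n$. Hence

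$$\mathcal A_sL\ \ge\ R\cdot P(s\psi)+e(s)-r_1 . \tag{2}$$

Interchange the roles of $z$ and $Z_i$ to get $\mathbb P[\chi(T)\mathcal A_sL]=\mathbb P[L\chi^\dagger]$, where

$$\chi^\dagger=S\chi(T)+n^{-1/2}\sum_i(1+s(Z_i))\int\big(\chi(T^{i,z})-\chi(T)\big)P(dz).$$

By Taylor's theorem, the $i$th integral is $-n^{-1/2}\xi(Z_i)\cdot\nabla\chi(T)$ plus a term of $\mathcal L^2$ norm at most $C/n$. The sample mean of $(1+s)\xi$ has expectation $P(s\xi)$ and fluctuations of order $n^{-1/2}$. By Hölder's inequality,

$$\chi^\dagger=S\chi(T)-\nabla\chi(T)\cdot P(s\xi)+r_2,\qquad \|r_2\|_2\le C/\sqrt n .$$If $\chi\ge0$, multiply (2) by $\chi(T)$ and take expectations. This bounds the difference in the statement from above. Replacing $s$ by $-s$ changes the sign of that difference, and so bounds it from below. In general, write $\chi=(\chi+\chi_0)-\chi_0$ with $\chi_0(x)=(2+2|x|^2)^{p/2}$. □

Resampling one coordinate is a device of Stein (1986). For Brownian motion with drift, Pimentel (2014) expressed the mean location of the maximum as a covariance involving the maximum value. The Replacement Inequality is an approximate identity of that kind for a general sample.

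COROLLARY 1. *Suppose $P|\psi|^4<\infty$. Let $s_1,\dots,s_d$ have mean zero and be bounded by one, and suppose the vectors $P(s_j\psi)$ form an invertible matrix. If $N$ is $N(0,P\psi\psi^\top)$ and $\|\phi\|_{3,0}\le1$, then*

$$|\mathbb P\phi(u_n)-\mathbb P\phi(N)|\le C\Big(\|L\|_2+\mathbb P|R|^2+\max_j\|e(\pm s_j)\|_2+n^{-1/2}\Big).$$

*The constant depends only on $d$ and on bounds for $P|\psi|^4$ and the inverse matrix.*

PROOF. Write $\phi(u_n)=\phi(W)+R\cdot\nabla\phi(W)+O(|R|^2)$. Expand $\nabla\phi$ in the basis $P(s_j\psi)$ and apply the Replacement Inequality with $\xi=\psi$. Lindeberg's argument compares $\mathbb P\phi(W)$ with $\mathbb P\phi(N)$. □

To see what has been gained, put $\rho(u)=M(u)-u\cdot W+|u|^2/2$. If $W$ lies in the index set, then $\rho(W)\le L=\rho(u_n)-|R|^2/2$. Therefore

$$\max\big(|L|,\ |R|^2/4\big)\le\max\big(|\rho(W)|,\ |\rho(u_n)|\big). \tag{3}$$

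The error in the quadratic approximation thus enters Corollary 1 to the first power. A bound based on $|R|$ involves its square root.

## 3. Local Bounds

Write $Y_n=O_L(r_n)$ if $\|Y_n\|_q=O(r_n)$ for every $q$. Write $Y_n\prec r_n$ if $Y_n=O_L(n^\epsilon r_n)$ for every $\epsilon>0$. A maximum of polynomially many variables that are uniformly $O_L(1)$ is $\prec1$.

Call an event *negligible* if its probability is $O(n^{-q})$ for every $q$. The variables below have moments that grow at most polynomially in $n$, so negligible events can be ignored. Suprema and maximizers are assumed measurable.

A class of functions is *Euclidean* for an envelope $F$ if there are constants $A$ and $r$ with the following property. Whenever $\mu F^2<\infty$ and $0<x\le1$, the class is covered by $Ax^{-r}$ balls of $\mathcal L^2(\mu)$ radius $x(\mu F^2)^{1/2}$.

Let $\Theta$ be a bounded Borel set with $0$ in its interior, and let $k\ge2$. The kernel $f(z_1,\dots,z_k,\theta)$ is jointly measurable and symmetric in the $z$'s, with $|f|\le1$ and $f(\cdot,0)=0$. An argument $P$ indicates integration over that argument. Define $\Gamma(\theta)=P^kf(\cdot,\theta)$ and

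$$\tau(z,\theta)=kf(z,P,\dots,P,\theta),\qquad g(z_1,z_2,\theta)=\tbinom k2f(z_1,z_2,P,\dots,P,\theta).$$

We assume the following, for some small $\delta_0>0$ and some function $m\ge1$ with finite moments of all orders.

**A1.** The class $\{f(\cdot,\theta):\theta\in\Theta\}$ is Euclidean for the envelope $1$, and $\sup_{|\theta|>\epsilon}\Gamma(\theta)<0$ for each $\epsilon>0$.

**A2.** For $|\theta|\le\delta_0$, the derivatives of $\tau(z,\cdot)$ of orders one to three exist, are continuous, and are bounded by $m(z)$. The matrix $V=\nabla^2\Gamma(0)$ is negative definite, and $\psi=\nabla\tau(\cdot,0)$ has a nonsingular covariance matrix $\Delta$.

**A3.** For $|\theta|\le\delta_0$ and $0<\delta\le\delta_0$, the class $\{f(\cdot,\theta_1)-f(\cdot,\theta):|\theta_1-\theta|\le\delta\}$ is Euclidean, with constants free of $\theta$ and $\delta$, for a symmetric envelope $F_{\theta,\delta}\le2$ satisfying $F_{\theta,\delta}(z,P,\dots,P)\le m(z)\delta$.

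**A4.** For each $a\ne0$ there is a number $v(a)>0$ such that

$$\frac2\delta P^2\big[g(\cdot,\theta+\delta a)-g(\cdot,\theta)\big]^2\to v(a)\qquad\text{as }\theta\to0,\ \delta\downarrow0 .$$

Conditions A3 and A4 are the sense in which the kernels are indicator-like: moving $\theta$ by $\delta$ changes them appreciably on a set of probability of order $\delta$.

Note that $P\psi=k\nabla\Gamma(0)=0$. Put $\Sigma=V^{-1}\Delta V^{-1}$. The assumptions and all conclusions respect linear changes of parameter, so **in the proofs, and in the definitions of $R$ and $L$, we take $V=-I$**. We use the notation of Section 2 with

$$\theta=u/\sqrt n,\qquad M(u)=n\Gamma_n(\theta),\qquad u_n=\sqrt n\theta_n .$$

For a degenerate Euclidean class $\mathcal F$ on $\mathcal S^j$ with envelope $F$, the Maximal Inequality of Sherman (1994) gives

$$\Big\|\sup_{\mathcal F}|n^{j/2}U_n^jf|\Big\|_q\le C\Big\|(U_{2n}^jF^2)^{\epsilon/2}\sup_{\mathcal F}(U_{2n}^jf^2)^{(1-\epsilon)/2}\Big\|_q . \tag{4}$$

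Here $0<\epsilon\le1$, $U_{2n}^j$ is formed from a sample of size $2n$, and $C$ depends only on $j,q,\epsilon$ and the Euclidean constants.

Write the Hoeffding decomposition as $U_n^kf=\sum_j\binom kjU_n^j\pi_jf$.

LEMMA 2. *Let $\mathcal F$ be a class of symmetric kernels that is Euclidean for a bounded symmetric envelope $G$. Let $G_j$ be $G$ with all but $j$ arguments integrated out. Then, for $j\ge1$,*

$$\Big\|\sup_{\mathcal F}|n^{j/2}U_n^j\pi_jf|\Big\|_q\le C\big((P^jG_j^2)^{1/2}+n^{-1/2}\big),$$

*where $C$ depends only on $k$, $q$, a bound for $G$, and the Euclidean constants.*

PROOF. Integrating some arguments of both the class and its envelope against a measure $\nu$ preserves the Euclidean constants. Indeed, with $d\tilde\mu=(\nu G/G)\{G>0\}\,d(\mu\otimes\nu)$, the Cauchy–Schwarz inequality gives $\mu(\nu f_1-\nu f_2)^2\le\tilde\mu(f_1-f_2)^2$, while $\tilde\mu G^2=\mu(\nu G)^2$.

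Each $\pi_jf$ is a signed sum of $2^j$ such integrals. These functions therefore form a Euclidean class for a bounded envelope $F$ with $P^jF^2\le4^jP^jG_j^2$. Apply (4) with $\epsilon=1$. Since $U^j_{2n}F^2$ is an average of means of $\lfloor2n/j\rfloor$ independent, bounded, nonnegative variables, Rosenthal's inequality gives $\|U_{2n}^jF^2\|_q\le C(P^jF^2+1/n)$. □

Put $H_\theta=\pi_2g(\cdot,\theta)$ and

$$D(u)=nU_n^2H_{u/\sqrt n},$$

with $D(u)=0$ outside $\sqrt n\Theta$. By the last proof, the differences $H_{\theta_1}-H_\theta$ with $|\theta_1-\theta|\le\delta$ form a Euclidean class for a uniformly bounded symmetric envelope $E_{\theta,\delta}$ satisfying

$$E_{\theta,\delta}(z,P)\le Cm(z)\delta . \tag{5}$$

LEMMA 3. *Assume A1 through A3.*

(i) *Uniformly for $|u|\le\delta_0\sqrt n$,*
$$M(u)=u\cdot W-|u|^2/2+D(u)+O_L(n^{-1/2})(1+|u|)^3 .$$

(ii) *For $|\theta|\le\delta_0$ and $0<\delta\le\delta_0$, with constants free of $\theta$ and $\delta$,*
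$$\sup_{|\theta_1-\theta|\le\delta}|nU_n^2(H_{\theta_1}-H_\theta)|=O_L(\delta^{1/2}+n^{-1/2}).$$
*Moreover, there is a variable $\omega_n\prec1$ such that, for all $|u|,|w|\le n^{1/4}$,*
$$|D(u)-D(w)|\le\omega_n\big(n^{-1/4}|u-w|^{1/2}+n^{-1/2}\big). \tag{6}$$

(iii) $u_n=O_L(1)$.

(iv) *For each $s$ with mean zero and $|s|\le1$, we have $e(s)\prec n^{-1/2}$.*

PROOF. (i) By Lemma 2, the Hoeffding terms of $M$ of order three or more are uniformly $O_L(n^{-1/2})$. The term of order two is $D$. Let $P_n$ be the empirical measure. By A2, the terms of orders zero and one sum to

$$n\Gamma(\theta)+n(P_n-P)\tau(\cdot,\theta)=u\cdot W-|u|^2/2+O_L(n^{-1/2})|u|^2+O\big(|\theta||u|^2(P_n+P)m\big).$$

(ii) The first assertion follows from Lemma 2 and A3. For (6), apply it for each dyadic $\delta\ge1/n$ at the points of a $\delta$-net. Only polynomially many suprema are involved.

(iii) Lemma 2 gives $\sup|\Gamma_n-\Gamma|=O_L(n^{-1/2})$ and $\sup|D|=O_L(1)$. Choose $\epsilon$ small. By A1 and the display in the proof of (i), there is a $c>0$ such that, off a negligible event,

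$$M(u)\le-cn\ \text{ for }|\theta|>\epsilon,\qquad M(u)\le|u||W|-|u|^2/4+O_L(1)\ \text{ for }|\theta|\le\epsilon . \tag{7}$$

Now use $M(u_n)\ge M(0)=0$.

(iv) Counting the tuples that contain a given index shows that

$$\mathcal A_sM(u)=k\sqrt n\Big[U_n^{k-1}\!\int f(z,\cdot,\theta)(1+s(z))P(dz)-U_n^kf(\cdot,\theta)\Big]. \tag{8}$$

Let $|u|\le n^\kappa$, with $\kappa>0$ small. The mean of (8) is $\sqrt nP[s\tau(\cdot,\theta)]=u\cdot P(s\psi)+O(n^{2\kappa-1/2})$. Both classes of kernels have envelopes with $G_1\le2mn^{\kappa-1/2}$. By Lemma 2, (8) differs from its mean by $O_L(n^{\kappa-1/2})$, uniformly in such $u$. The event $|u_n|>n^\kappa$ is negligible, and $\kappa$ is arbitrary. □

Corollary 1, (3) and Lemma 3 already bound the error by $n^{-1/4+\epsilon}$ for smooth test functions. To find its exact order we must examine $D$ near the random point $W$.

## 4. Independence Theorem

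Let $B$ be the centered Gaussian field on $\mathbb R^d$ with $B(0)=0$ and $\mathbb P(B(a)-B(b))^2=v(a-b)$. The proof below shows that $B$ exists, has continuous paths, and grows at most linearly. Define

$$\zeta=\operatorname{argmax}_a\big[B(a)+a^\top Va/2\big],\qquad \Xi=\mathbb P\zeta\zeta^\top,$$

and let $\Lambda$ be the maximum value. A continuous Gaussian field whose increments all have positive variance almost surely has at most one maximizer (Kim and Pollard (1990), Lemma 2.6), so $\zeta$ is well defined. Condition A4 forces $v(ra)=|r|v(a)$. In particular, $\zeta$ is symmetric about zero.

The scale on which $B$ appears is $n^{-1/6}$, and on that scale we cannot simply treat $W$ as fixed. We will instead move $W$ by a macroscopic amount while leaving $D$ almost unchanged. In this section $\kappa=1/100$, and $\xi$ has finite moments of all orders.

LEMMA 4. *Assume A1 through A3. Let $Ps=0$ and $|s|\le A$, with $n\ge A^2$. There is a sample $\tilde Z_1,\dots,\tilde Z_n$ from $(1+s/\sqrt n)P$ for which the corresponding statistics satisfy*

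$$\tilde T-T-P(s\xi)=O_L(n^{-1/4}),\qquad\sup_{|u|\le2n^\kappa}|\tilde D(u)-D(u)|=O_L(n^{\kappa-1/2}),$$

*uniformly over such $s$.*

PROOF. Put $\epsilon=A/\sqrt n$ and $Q=(1+s/A)P$, so that $Q\le2P$. Independently for each $i$, replace $Z_i$ with probability $\epsilon$ by a draw from $Q$. Rosenthal's inequality gives the first assertion.

Regard $Z_i$, $\tilde Z_i$ and the indicator of replacement as a single observation. Then $\tilde D-D$ is $n$ times a U-process with kernels $H_\theta(\tilde z_1,\tilde z_2)-H_\theta(z_1,z_2)$, where $|\theta|\le\delta=2n^{\kappa-1/2}$. We bound its three Hoeffding terms, using (5) and the degeneracy of $H_\theta$ under $P$.

The mean is $n\epsilon^2Q^2H_\theta=O(\delta)$. The conditional expectation of the kernel given the first observation is $\epsilon H_\theta(\tilde z_1,Q)$, so Lemma 2 bounds the linear term by $O_L(\sqrt n\,\epsilon\delta)=O_L(\delta)$. Finally, the kernel vanishes unless one of its two observations was replaced. The class is therefore Euclidean for a bounded envelope with second moment $O(\epsilon\delta)$, and Lemma 2 bounds the degenerate term by $O_L(\sqrt{\epsilon\delta}+n^{-1/2})$. □

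Perturbations of this kind, which change the distribution of the sample very little but shift a statistic appreciably, were used by Chatterjee (2019) to bound fluctuations from below.

INDEPENDENCE THEOREM. *Assume A1 through A4, and put*

$$\zeta_n=n^{1/6}R,\qquad\Lambda_n=n^{1/3}(L-D(W)).$$

*Both variables are $O_L(1)$. The triple $(\zeta_n,\Lambda_n,T)$ converges in distribution to $(\zeta,\Lambda,T_\infty)$, where the Gaussian vector $T_\infty$ is independent of $(\zeta,\Lambda)$.*

PROOF. For $|w|\le n^\kappa$ and $|a|\le n^{1/6+\kappa}$, define

$$X(w,a)=n^{1/3}\big[D(w+n^{-1/6}a)-D(w)\big].$$

Put $X=0$ otherwise, and let $K(w)=\sup_a|X(w,a)|/(1+|a|)$.

*A fixed center.* By Lemma 3(ii), the oscillation of $X(w,\cdot)$ over a ball of radius $r$ within its range is $O_L(r^{1/2}+n^{-1/6})$. Summing over dyadic radii gives $K(w)=O_L(1)$, uniformly in $w$. Covering a compact set by $O(r^{-d})$ balls and using a moment of order above $2d$ gives asymptotic equicontinuity.

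For the finite-dimensional distributions we use Theorem 1 of Hall (1984). A degenerate U-statistic with symmetric kernel $H$, depending on $n$, is asymptotically normal when standardized if

$$P^2(H\star H)^2+n^{-1}P^2H^4=o\big((P^2H^2)^2\big),$$

where $(H\star H)(z_1,z_2)=P[H(z_1,\cdot)H(z_2,\cdot)]$.

Let $H$ be a fixed linear combination of increments of $H_\theta$ over distances of order $\delta=n^{-2/3}$. By A3, applying $\pi_2$ changes the second moment of an increment of $g$ by $O(\delta^2)$. Thus A4 gives the required limiting covariances, and we may assume that $P^2H^2$ is of exact order $\delta$. Since $H$ is bounded, $n^{-1}P^2H^4=O(\delta/n)=o(\delta^2)$.

Next, regard $H$ as an operator on $\mathcal L^2(P)$. By (5) and Schur's test, its restriction to $\{m(z_1)\le b,\ m(z_2)\le b\}$ has norm $O(b\delta)$. The rest has squared Hilbert–Schmidt norm $O(\delta Pm\{m>b\})$. Hence the squared operator norm of $H$ is $o(\delta)$, and $P^2(H\star H)^2=o(\delta^2)$. We conclude that $X(w,\cdot)$ converges in distribution to $B$, uniformly on compact sets.

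This convergence holds jointly with that of $T$, and the limits are independent. To see this, let $\Psi$ be a bounded Lipschitz functional of the restriction of a field to a compact set. Let $s$ be a bounded vector-valued function with mean zero, and let $h$ be a fixed vector. Apply Lemma 4 to $h\cdot s$. With

$$\ell_h=\prod_i\big(1+h\cdot s(Z_i)/\sqrt n\big),$$

we obtain $\mathbb P[\Psi(X(w,\cdot))\ell_h]\to\mathbb P\Psi(B)$. The ratios $\ell_h$ are bounded in $\mathcal L^2$, and $\log\ell_h=h\cdot S-P(h\cdot s)^2/2+o_p(1)$. So any subsequential limit $(B,S_\infty)$ satisfies

$$\mathbb P\big[\Psi(B)e^{h\cdot S_\infty}\big]=\mathbb P\Psi(B)\ \mathbb Pe^{h\cdot S_\infty}\qquad\text{for all }h.$$

This is independence. Approximating $(\xi,\psi)$ in $\mathcal L^2(P)$ by bounded functions extends it to $(T,W)$.

*The random center.* Truncate $\psi$, center it, and multiply by a matrix to obtain a bounded $s$ with $Ps=0$ and $Ps\psi^\top=I$. Let $h$ be random and independent of the sample, with a continuous density $\gamma$ supported in the ball of radius $\sigma\le1$. Given $h$, apply Lemma 4 to $h\cdot s$. Then $\tilde W=W+h+O_L(n^{-1/4})$. By that lemma and (6),

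$$\sup_a|\tilde X(\tilde W,a)-X(W+h,a)|\prec n^{1/3}n^{-3/8}=n^{-1/24}. \tag{9}$$

Also, for large $n$ and each fixed $|h|\le1$, we have $\mathbb P(\ell_h-1)^2\le C|h|^2$ and $\mathbb P\ell_h^{-1}\le C$.

Take $\sigma=1$. The Cauchy–Schwarz inequality and (9) give

$$\big(\mathbb PK(W)^q\big)^2\le C\,\mathbb P\tilde K(\tilde W)^{2q}\le C+C\int\mathbb P\big[K(w)^{2q}\gamma(w-W)\big]dw .$$

The integrand is at most $C(\mathbb P\{|w-W|\le1\})^{1/2}$, whose integral is bounded because $W=O_L(1)$. Hence $K(W)=O_L(1)$.

Now let $\sigma$ be small, and let $\chi$ be bounded and Lipschitz. The distributions of the two samples differ by $O(\sigma)$ in total variation, and $\tilde T=T+O(\sigma)+o_p(1)$. By (9),

$$\mathbb P\big[\Psi(X(W,\cdot))\chi(T)\big]=\int\mathbb P\big[\Psi(X(w,\cdot))\chi(T)\gamma(w-W)\big]dw+O(\sigma)+o(1).$$

By the result for fixed centers, bounded convergence, and tightness of $W$, the integral tends to $\mathbb P\Psi(B)\,\mathbb P\chi(T_\infty)$. Let $\sigma\to0$. Thus $(X(W,\cdot),T)$ converges to the independent pair $(B,T_\infty)$.

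*The maximizer.* By Lemma 3(i), uniformly for $|a|\le n^{1/6+\kappa}$,

$$n^{1/3}\big[M(W+n^{-1/6}a)-|W|^2/2-D(W)\big]=X(W,a)-|a|^2/2+O_L(n^{3\kappa-1/6}).$$

Off a negligible event, the left side is maximized within this range at $\zeta_n$, with value $\Lambda_n$. Comparison with $a=0$ gives $|\zeta_n|^2/2\le K(W)(1+|\zeta_n|)+O_L(1)$. Hence $\zeta_n$ is $O_L(1)$, and then so is $\Lambda_n$. Tightness of $\zeta_n$, locally uniform convergence, and uniqueness of $\zeta$ give the joint limit. □

## 5. Edgeworth Expansion

The variable $L$ equals $D(W)+n^{-1/3}\Lambda_n$. Its first term is too large to be discarded, since (6) bounds it only at the order $n^{-1/4}$. The next lemma shows that it is nearly uncorrelated with smooth functions of $T$.

LEMMA 5. *Assume A1 through A3. Suppose $\xi$ has finite moments of all orders and identity covariance matrix, and that $\psi=A\xi$ for a matrix $A$. Then, uniformly over $\|\eta\|_{1,p}\le1$,*

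$$\mathbb P[\eta(T)D(W)]=O(n^{-0.34}).$$

PROOF. Put $\lambda=n^{-1/5}$ and $\hat T=T+\lambda N_0$, where $N_0$ is standard normal and independent of the sample. By (6),

$$\eta(T)D(W)-\eta(\hat T)D(A\hat T)\prec n^{-1/4}\lambda^{1/2}=n^{-0.35}.$$

For any $\kappa>0$, the event $|\hat T|>n^\kappa$ is negligible. Let $\gamma_n$ be the density of $\hat T$ with the summands $a_i=\xi(Z_i)/\sqrt n$, $i=1,2$, removed. By symmetry among the observations, it remains to bound

$$n\int_{|x|\le n^\kappa}\eta(x)\ \mathbb P\big[H_{Ax/\sqrt n}(Z_1,Z_2)\,\gamma_n(x-a_1-a_2)\big]dx .$$

Degeneracy allows us to replace $\gamma_n(x-a_1-a_2)$ by

$$\gamma_n(x-a_1-a_2)-\gamma_n(x-a_1)-\gamma_n(x-a_2)+\gamma_n(x).$$

The absolute value of this difference has integral at most $|a_1||a_2|\int|\nabla^2\gamma_n|$. With $\delta=Cn^{\kappa-1/2}$, symmetry and (5) give

$$n\,\mathbb P\big[|a_1||a_2|E_{0,\delta}(Z_1,Z_2)\big]\le P\big[|\xi|^2E_{0,\delta}(\cdot,P)\big]\le C\delta . \tag{10}$$

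The quantity to be bounded is therefore at most $Cn^{p\kappa}\delta\int|\nabla^2\gamma_n|$.

A normalized sum of $n$ independent, identically distributed, standardized vectors with finite fourth moments is within $O(n^{-1/2})$ of the standard normal distribution in the quadratic Wasserstein distance (Bonis (2020), Theorem 1). The third derivatives of the density of $\lambda N_0$ have $\mathcal L^1$ norm $O(\lambda^{-3})$. Comparing $\gamma_n$ with a normal density therefore gives

$$\int|\nabla^2\gamma_n|\le C+C\lambda^{-3}n^{-1/2}\le Cn^{1/10}.$$

The resulting bound is $Cn^{(p+1)\kappa-2/5}$. Take $\kappa$ small. □

We state the main result with an auxiliary statistic $T$, which will be needed in Section 7.

EDGEWORTH EXPANSION. *Assume A1 through A4. Let $\xi$ have mean zero and finite moments of all orders, and let $(N,T_\infty)$ be the Gaussian limit of $(-V^{-1}W,T)$, so that $N$ is $N(0,\Sigma)$. For each $p$,*

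$$\sup_{\|\phi\|_{3,p}\le1}\big|\mathbb P\phi(\sqrt n\theta_n,T)-\mathbb P\phi(N,T_\infty)\big|=O(n^{-1/3}). \tag{11}$$

*For each fixed $\phi$ with $\|\phi\|_{3,p}<\infty$,*

$$\mathbb P\phi(\sqrt n\theta_n,T)=\mathbb P\phi(N,T_\infty)+\frac{1}{2n^{1/3}}\,\mathbb P\operatorname{tr}\big(\Xi\,\nabla_u^2\phi(N,T_\infty)\big)+o(n^{-1/3}), \tag{12}$$

*where $\nabla_u$ acts on the first argument.*

PROOF. Choose a bounded $s=(s_1,\dots,s_d)$ with $Ps=0$ and $Ps\psi^\top=I$. Passing to an orthonormal basis for the span of the coordinates of $\xi$, $\psi$ and $s$, we may assume that $\xi$ has identity covariance matrix and that $\psi$ and $s$ are linear functions of $\xi$.

Since $R=O_L(n^{-1/6})$, Taylor's theorem gives

$$\mathbb P\phi(u_n,T)=\mathbb P\phi(W,T)+\sum_j\mathbb P[R_j\chi_j(T)]+\frac1{2n^{1/3}}\mathbb P\big[\zeta_n^\top\nabla_u^2\phi(W,T)\zeta_n\big]+O(n^{-1/2}),$$

where $\chi_j(T)=\partial_{u_j}\phi(W,T)$. By Lindeberg's argument, the first term is $\mathbb P\phi(N,T_\infty)+O(n^{-1/2})$.

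Put $c_j=P(s_j\xi)$, so that $s_j=c_j\cdot\xi$, and define

$$\eta_j(x)=(c_j\cdot x)\chi_j(x)-c_j\cdot\nabla\chi_j(x).$$

Apply the Replacement Inequality to a multiple of $s_j$, and then Lemmas 3(iv) and 5. This yields

$$\mathbb P[R_j\chi_j(T)]=\mathbb P[L\eta_j(T)]+O(n^{-0.34})=n^{-1/3}\,\mathbb P[\Lambda_n\eta_j(T)]+O(n^{-0.34}).$$

All these errors are uniform over $\|\phi\|_{3,p}\le1$. Since $\zeta_n$ and $\Lambda_n$ are $O_L(1)$, (11) follows.

For fixed $\phi$, the Independence Theorem and uniform integrability give $\mathbb P[\Lambda_n\eta_j(T)]\to\mathbb P\Lambda\ \mathbb P\eta_j(T_\infty)$. This limit is zero, by Gaussian integration by parts. The same theorem identifies the limit of the quadratic term, which proves (12). □

## 6. Consequences

We first show that the correction is present in every direction.

COROLLARY 6. *Under A1 through A4, the matrix $\Xi$ is positive definite, and*

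$$n\,\mathbb P\theta_n\theta_n^\top=\Sigma+n^{-1/3}\Xi+o(n^{-1/3}).$$

PROOF. The display is (12) for quadratic $\phi$.

Put $\Lambda(x)=\sup_a[B(a)-|a-x|^2/2]$, and denote the maximizer by $x+\zeta(x)$. Because $B$ has stationary increments, $(\zeta(x),\Lambda(x)-B(x))$ has the distribution of $(\zeta,\Lambda)$. The function $\Lambda(x)+|x|^2/2$ is convex, and $\nabla\Lambda(x)=\zeta(x)$ wherever the maximizer is unique.

Suppose $c\cdot\zeta=0$ almost surely, with $c\ne0$. By Fubini's theorem, the locally Lipschitz function $r\mapsto\Lambda(rc)$ almost surely has derivative zero almost everywhere, and so is constant. Then

$$B(rc)=\Lambda(0)-\big(\Lambda(rc)-B(rc)\big)$$

is bounded in probability as $r\to\infty$. This is impossible, since $B(rc)$ is Gaussian with variance $rv(c)$. □

The additional variance can be avoided by using the same criterion in a different way. Consider the quasi-posterior mean of Chernozhukov and Hong (2003),

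$$\bar\theta_n=\int_\Theta\theta\,e^{n\Gamma_n(\theta)}d\theta\Big/\int_\Theta e^{n\Gamma_n(\theta)}d\theta .$$

Zhang, Jin, Shao and Ying (2013) proposed a different smoothing of Han's criterion on the same scale.

COROLLARY 7. *Assume A1 through A3. If $\|\phi\|_{3,p}<\infty$ and $\epsilon>0$, then*

$$\mathbb P\phi(\sqrt n\bar\theta_n)=\mathbb P\phi(N)+O(n^{-1/2+\epsilon}).$$

PROOF. Let $\kappa$ be small and let $\gamma$ be the standard normal density. By (7) and Lemma 3(i), off a negligible event the region $|u|>n^\kappa$ contributes less than any power of $1/n$ to the ratio. On $|u|\le n^\kappa$, Lemma 3 gives $D=O_L(n^{\kappa-1/4})$ uniformly, and $e^{M(u)}$ is proportional to

$$\gamma(u-W)\big(1+D(u)+O_L(n^{3\kappa-1/2})\big).$$

Hence

$$\sqrt n\bar\theta_n-W=\int_{|u|\le n^\kappa}(u-W)\gamma(u-W)D(u)\,du+O_L(n^{3\kappa-1/2}).$$

The integral is $O_L(n^{\kappa-1/4})$, so in a Taylor expansion of $\phi$ about $W$ only the linear term needs attention. Its expectation is

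$$\int_{|u|\le n^\kappa}\mathbb P[\eta_u(W)D(u)]\,du,\qquad \eta_u(w)=\nabla\phi(w)\cdot(u-w)\gamma(u-w).$$

The second derivatives of $\eta_u$ are bounded by $Cn^{p\kappa}$. Taking second differences in $Z_1$ and $Z_2$, as in Lemma 5, and using (10), we find that the integrand is $O(n^{(p+1)\kappa-1/2})$. The region has volume $O(n^{d\kappa})$, and $\kappa$ is arbitrary. □

Thus, under A1 through A4, the mean squared error of $c\cdot\bar\theta_n$ is eventually smaller than that of $c\cdot\theta_n$, for every $c\ne0$. The difference is worth about $n^{2/3}c^\top\Xi c/c^\top\Sigma c$ observations.

## 7. Rank Estimators

Let $Y$ be a response and $X$ a vector of $d+1$ regressors. Normalize the last regression coefficient to one, and write the coefficient vector as $\beta_0+(\theta,0)$. Let $t=X\cdot\beta_0$, and let $x$ consist of the first $d$ regressors. An observation is then $z=(t,x,y)$, and its index is $t+\theta\cdot x$.

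Consider criteria with kernel

$$w(y_1,\dots,y_k)\,\{t_1+\theta\cdot x_1>t_2+\theta\cdot x_2\},\qquad|w|\le1. \tag{13}$$

Han's estimator has $k=2$ and $w=\{y_1>y_2\}$. Cavanagh's has $k=3$ and $w=\{y_1>y_3\}$. Let $f$ be obtained from (13) by subtracting its value at $\theta=0$ and symmetrizing.

We maximize over all of $\mathbb R^d$. The criterion takes finitely many values, so a maximizer exists.

### 7.1. Assumptions

**R1.** The distribution $P$ has a positive density $p(t,x,y)$ with respect to $dt\,\nu(dx,dy)$, for some $\sigma$-finite $\nu$. The density has four continuous derivatives in $t$. The vector $x$ and the functions $\partial_t^j\log p$, $1\le j\le4$, have finite moments of all orders.

**R2.** For each $\epsilon>0$, the supremum of $\Gamma$ over $\{\theta\in\mathbb R^d:|\theta|>\epsilon\}$ is negative. The matrix $V$ is negative definite, and $\Delta$ is nonsingular.

The response and the regressors $x$ may be discrete. The conditions hold, for instance, for both estimators in the probit model with nonsingular normal regressors. They require more smoothness than Sherman (1994) needed for asymptotic normality.

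Let $\bar w(y_1,y_2)$ be $w$ with its other arguments integrated out, and put $\omega(y_1,y_2)=\bar w(y_1,y_2)-\bar w(y_2,y_1)$.

LEMMA 8. *Conditions R1 and R2 imply A1 through A4, with*

$$v(a)=\frac12\int\omega(y_1,y_2)^2\,|a\cdot(x_1-x_2)|\,p(t,x_1,y_1)\,p(t,x_2,y_2)\,dt\,d\nu\,d\nu .$$

PROOF. Put $\bar p(x,y)=\sum_{j=1}^3\int|\partial_t^jp|\,dt$. Then $|\partial_t^jp|\le\bar p$ for $0\le j\le2$, and R1 gives $\int(1+|x|)^q\bar p\,d\nu<\infty$ for every $q$.

In each term of $\tau$, at least one of $t_1$ and $t_2$ is integrated out. Perform that integration first. The derivatives in $\theta$ of orders one to three are then seen to be continuous and bounded by $m(z)=C(1+|x|)^3$. This gives A2.

An increment of (13) is a fixed function times a difference of indicators of halfspaces. The graphs of such functions form a polynomial class, so they are Euclidean for any envelope, with constants depending only on $d$ (Nolan and Pollard (1987), Lemmas 18 and 19). Symmetrization preserves the Euclidean property. This gives A1. For A3, symmetrize the envelope

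$$I_{\theta,\delta}(z_1,z_2)=\big\{|t_1-t_2+\theta\cdot(x_1-x_2)|\le\delta|x_1-x_2|\big\},$$

which satisfies $I_{\theta,\delta}(z,P)\le C(1+|x|)\delta$.

An increment of $g$ over a distance of order $\delta$ is almost surely $\omega/2$ times the increment of the indicator in (13), plus terms in which $t_1$ or $t_2$ is integrated out. The latter have $\mathcal L^2$ norm $O(\delta)$. Dominated convergence gives the stated limit in A4.

If $v(a)=0$, then $\omega(y_1,y_2)\,a\cdot(x_1-x_2)=0$ almost everywhere. In that case $\Gamma(ra)=0$ for all $r$, which by R2 forces $a=0$. □

By R2 and Lemma 2, all maximizers lie in any given neighborhood of the origin, off a negligible event. After changing $\theta_n$ on such an event, we may apply the preceding sections with $\Theta$ a ball.

### 7.2. Accuracy of the Normal Approximation

Replacing each $t_i$ by $t_i-a\cdot x_i$ translates the set of maximizers by $a$. Call $\theta_n$ *equivariant* if, whenever that set is bounded, this replacement changes $\theta_n$ into $\theta_n+a$. Any rule for selecting a point of the set becomes equivariant if it is applied after centering the set at the centroid of its convex hull.

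TOTAL VARIATION EXPANSION. *If R1 and R2 hold and $\theta_n$ is an equivariant maximizer, then (1) holds.*

PROOF. Define

$$\nu_n(\phi)=n^{1/3}\big(\mathbb P\phi(u_n)-\mathbb P\phi(N)\big),\qquad\nu_\infty(\phi)=\tfrac12\,\mathbb P\operatorname{tr}\big(\Xi\nabla^2\phi(N)\big).$$

Expanding the $N(0,\Sigma+n^{-1/3}\Xi)$ density to first order reduces (1) to the assertion that $\nu_n(\phi)\to\nu_\infty(\phi)$ uniformly over smooth, compactly supported $\phi$ with $|\phi|\le1$. By (12), the convergence holds for each such $\phi$.

Let $\mathcal B=(1-\sum_j\partial_j^2)^2$. Its inverse is convolution with

$$J=\int_0^\infty re^{-r}\gamma_r\,dr,$$

where $\gamma_r$ is the $N(0,2rI)$ density. Since $\int|\partial^\alpha\gamma_r|=C_\alpha r^{-|\alpha|/2}$, the derivatives of $J$ up to order three are integrable. Put $\check\phi=J*\phi$. For $|\phi|\le1$, the functions $\check\phi$ and their derivatives up to order three are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, they form a totally bounded set for the norm $\|\cdot\|_{3,1}$.

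Let $\Omega$ be the event that the set of maximizers is bounded. It is invariant under the replacement above, and its complement is negligible. Equivariance and a change of variables give

$$\mathbb P\big[\Omega\,\check\phi(u_n+a)\big]=\mathbb P\Big[\Omega\,\check\phi(u_n)\prod_i\frac{p(t_i+a\cdot x_i/\sqrt n,\,x_i,y_i)}{p(t_i,x_i,y_i)}\Big].$$

By R1, the shifted product density is four times continuously differentiable in $a$ as an element of $\mathcal L^1$. Apply $\mathcal B$ in the variable $a$, at $a=0$. The left side becomes $\mathbb P[\Omega\,\phi(u_n)]$.

On the right, the logarithm of the product has gradient $T$, where $\xi=x\,\partial_t\log p$ has mean zero. Its second derivatives are constants plus $O_L(n^{-1/2})$, and its third and fourth derivatives are $O_L(n^{-1/2})$. Hence there is a fixed polynomial $h$, of degree at most four, such that

$$\mathbb P\phi(u_n)=\mathbb P\big[\check\phi(u_n)h(T)\big]+O(n^{-1/2})\sup|\phi| .$$

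Letting $n\to\infty$ gives $\mathbb P\phi(N)=\mathbb P[\check\phi(N)h(T_\infty)]$. Subtract, and apply (11) with $p=5$, to obtain

$$|\nu_n(\phi)|\le C\|\check\phi\|_{3,1}+Cn^{-1/6}\sup|\phi| .$$

In the limit, $|\nu_\infty(\phi)|\le C\|\check\phi\|_{3,1}$. Apply these two bounds to the difference between $\phi$ and the nearest member of a finite net. The pointwise convergence is then uniform. □

COROLLARY 9. *Assume R1 and R2, and let $\theta_n$ be any maximizer. For $c\ne0$, put $\sigma^2=c^\top\Sigma c$ and $\lambda=c^\top\Xi c/\sigma^2>0$. If $\Phi$ is the standard normal distribution function, then, uniformly in $r$,*

$$\mathbb P\{\sqrt n\,c\cdot\theta_n\le\sigma r\}=\Phi(r)-\frac{\lambda}{2n^{1/3}}\,r\,\Phi'(r)+o(n^{-1/3}).$$

PROOF. On $\Omega$, the set of maximizers is a finite union of relatively open polytopes. Choose equivariant maximizers at which $c\cdot\theta$ is within $1/n$ of its infimum and of its supremum over this set. Both satisfy (1), and up to $1/n$ they bracket $c\cdot\theta_n$. □

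In particular, the interval $c\cdot\theta_n\pm r\sigma/\sqrt n$ falls short of its nominal coverage by $\lambda r\Phi'(r)n^{-1/3}+o(n^{-1/3})$, even though it uses the true asymptotic variance.

### 7.3. Accuracy of the Bootstrap

A star will denote quantities computed from a sample of size $n$ drawn from $P_n$, and $\mathbb P^*$ will denote expectation given the data. The bootstrap estimator $\theta_n^*$ turns out to be centered at the linear approximation to $\theta_n$, rather than at $\theta_n$ itself.

BOOTSTRAP THEOREM. *Assume R1 and R2, and let $\theta_n$ and $\theta_n^*$ be any maximizers. If $\|\phi\|_{3,0}<\infty$, then*

$$n^{1/6}\Big[\mathbb P^*\phi\big(\sqrt n(\theta_n^*-\theta_n)\big)-\mathbb P\phi(\sqrt n\theta_n)\Big]$$

*converges in distribution to $-\zeta\cdot\mathbb P\nabla\phi(N)$.*

PROOF. Orders of magnitude refer to the joint distribution of the two samples. The constants in (4) and Lemma 2 do not depend on the sampling distribution, so both results apply under $P_n$. In particular $\sup|\Gamma_n^*-\Gamma|=O_L(n^{-1/2})$, and we may again take $\Theta$ to be a ball.

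Let $n^{-1/2}\le\delta\le\delta_0$. The following estimates are uniform in $|\theta|\le\delta$. Decompose $M^*$ with respect to $P_n$. Since $P_n^kF_{0,\delta}=O_L(\delta)$, the terms of order two or more are $O_L(\delta^{1/2})$.

The term of order zero is $nP_n^kf(\cdot,\theta)$. An increment of (13) vanishes when its first two indices coincide, and is otherwise bounded by $I_{0,\delta}$. Among the tuples with a given distinct first pair, a fraction $O(1/n)$ contain a repetition. Hence this term differs from $M(u)$ by at most $CU_n^2I_{0,\delta}=O_L(\delta)$.

The term of order one is $n(P_n^*-P_n)\tau_n(\cdot,\theta)$, where $\tau_n(z,\theta)=kf(z,P_n,\dots,P_n,\theta)$. Given $Z_i$, the variable $\tau_n(Z_i,\theta)$ is, up to $O(1/n)$, a U-statistic in the other observations with mean $\tau(Z_i,\theta)$. Its envelope has second moment $O(m(Z_i)\delta)$. Lemma 2 gives

$$\max_i|\tau_n(Z_i,\theta)-\tau(Z_i,\theta)|\prec(\delta/n)^{1/2}. \tag{14}$$

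The functions $\tau_n-\tau$ form a Euclidean class for a constant envelope, with nonrandom constants. Apply (4) under $P_n$, with $\epsilon$ arbitrarily small, to get $n(P_n^*-P_n)(\tau_n-\tau)\prec\delta^{1/2}$. Altogether,

$$M^*(u)-M(u)-n(P_n^*-P_n)\tau(\cdot,\theta)\prec\delta^{1/2}. \tag{15}$$

Put $W^*=\sqrt n(P_n^*-P_n)\psi$, and expand $\tau$ as in Lemma 3(i). With $\delta$ a small constant, (15) and the argument for (7) show that $u_n^*=\sqrt n\theta_n^*\prec1$. Next take $\delta=n^{\kappa-1/2}$, with $\kappa$ arbitrarily small. At both $u=u_n^*$ and $u=W+W^*$, we find that

$$M^*(u)-u\cdot(W+W^*)+|u|^2/2\prec n^{-1/4}. \tag{16}$$

Let $|s|\le1$ and $P_ns=0$. By (8) and Lemma 2 under $P_n$, we have $\mathcal A_s^*M^*(u)=\sqrt nP_n[s\tau_n(\cdot,\theta)]+O_L(\delta^{1/2})$. By (14) and A2,

$$(\mathcal A_s^*M^*)(u_n^*)-u_n^*\cdot P_n(s\psi)\prec n^{-1/4}. \tag{17}$$

Also, $\mathcal A_s^*W^*=P_n(s\psi)-W^*/\sqrt n$.

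Now apply Corollary 1, conditionally on the data, to the criterion

$$u\mapsto M^*(W+u)-|W|^2/2-W\cdot W^*,$$

which is maximized at $u_n^*-W$. In place of $\psi$ use $\psi-P_n\psi$. For the $s_j$, use the bounded functions of Section 5, recentered under $P_n$ and rescaled. The constant in the corollary is then bounded in probability. By (3), (16) and (17), its right side is $O_p(n^{-1/5})$.

Take the test function $\phi(\cdot-R)$, which is nonrandom given the data. The covariance matrix of $\psi$ under $P_n$ is $\Delta+O_p(n^{-1/2})$. With $N$ independent of the data, we obtain

$$\mathbb P^*\phi(u_n^*-u_n)=\mathbb P^*\phi(N-R)+O_p(n^{-1/5})=\mathbb P\phi(N)-R\cdot\mathbb P\nabla\phi(N)+O_p(n^{-1/5}).$$

The Independence Theorem and (11) complete the proof. □

Take $\phi(u)=\Phi(c\cdot u)$, with $c\ne0$. The limit is then a nonzero multiple of $c\cdot\zeta$, which has positive variance by Corollary 6. The error for this test function is at most the Kolmogorov distance between the bootstrap and true distributions of $\sqrt n\,c\cdot\theta_n$. That distance is therefore not $o_p(n^{-1/6})$. Under R1 and R2, the exponent $1/6$ in Subbotin's bound cannot be improved for the bootstrap distribution, whereas for the normal approximation the correct exponent is $1/3$.
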